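\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}

\title{Optimal subtraction in the geometric mean for Cauchy distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{{\mathbb{E}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\LL{{\mathbb{L}}}
\def\e{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{abstract}
Akaoka, Okamura and Otobe centre a confidence disc for the Cauchy parameter
$\gamma=\mu+i\sigma$ at the complex geometric mean, and suggest shrinking it by
first subtracting a data-dependent shift. We determine how much this can achieve
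in large samples. We prove their conjecture that subtracting the midpoint of two
central observations is strongly consistent. At locally uniform asymptotic level
$1-\alpha$ with $\alpha\le 1/e$, every shift converging in probability to a
constant needs at least $1.17017\ldots$ times the area of the maximum likelihood
disc, and an explicit shift attains this bound. For shifts staying within
$K\sigma$ of $\mu$, the least loss lies between two negative powers of $K$.
Without such a restriction, the maximum likelihood estimator is itself a
geometric mean with a complex shift, with probability tending to one.
\end{abstract}
\maketitle

\section{Introduction}
The Cauchy distribution has no mean, but its location $\mu$ and scale $\sigma$ can
be estimated together by averaging complex logarithms. For a sample
$X_1,\dots,X_N$, Akaoka, Okamura and Otobe \cite{AKO} used this to construct a
confidence disc for $\gamma=\mu+i\sigma$ around $\prod_j X_j^{1/N}$. Their disc is
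large when $|\mu|/\sigma$ is large. They therefore proposed to subtract a number
$z$ from the data and to add it back afterwards, which gives
\[
 G_N(z):=z+\prod_{j=1}^N (X_j-z)^{1/N},\qquad z\in\LL:=\{z\in\C:\im z\le 0\}.
\]
All arguments are taken in $[0,\pi]$, and $0^{1/N}=0$. We call $z$ a \emph{shift}.
This paper asks how small the disc can be made by choosing the shift from the data.

Fixed shifts are understood: their unbiasedness, asymptotic normality and
asymptotic variance are in \cite{AKOlimit}. Random shifts behave differently,
since $G_N(X_j)=X_j$ for every $j$. Three questions about them are left open in
\cite[\S\S 4.4, 4.6]{AKO}. Let $X^{(1)}\le\dots\le X^{(N)}$ be the ordered sample and
\[
 Y_N:=\tfrac12\bigl(X^{(\lfloor N/2\rfloor)}+X^{(\lfloor N/2\rfloor+1)}\bigr).
\]
The first is the conjecture that $G_N(Y_N)\to\gamma$ almost surely. The second is
whether the disc computed after this subtraction is valid. The third is which
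$\e>0$ to use in a shift $\theta-i\e$. To our knowledge they have not been answered.

The benchmark is the disc around the maximum likelihood estimator (MLE). At level
$1-\alpha$ its radius is asymptotic to $2R_\alpha\sigma/\sqrt N$, where
$R_\alpha:=\sqrt{-\log\alpha}$. The one-step estimator of \cite{AKObahadur}
attains the same radius, so the existence of efficient discs is not at issue here.
The question is whether subtraction can reach them. It is also known that the
median, and the geometric mean of the $|X_j-\mu|$ when $\mu$ is given
(see \cite{LHC}), each have efficiency $8/\pi^2$.

After computing some variances in Section \ref{sec:aux}, we will show that, for
bounded shifts, only the nearest observation can spoil consistency
(Theorem \ref{thm:slln}). This proves the conjecture and justifies the disc
obtained by subtracting $Y_N$, whose efficiency is $8/\pi^2=0.8105\ldots$. A
suitable imaginary part does better. An explicit shift converging to
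$\mu-i\e_*\sigma$, where $\e_*=0.0917\ldots$, has efficiency $0.8545\ldots$
(Corollary \ref{cor:disc}).

Our main result, Theorem \ref{thm:main}, concerns discs whose asymptotic level
holds locally uniformly in $\gamma$. For each compact $S\subset\LL$ it gives the
exact least asymptotic radius over all data-dependent shifts that approach
$\mu+\sigma S$. The answer does not follow from the variances of fixed shifts,
because a shift can exploit the fluctuations of $G_N$ and can sit exponentially
close to an observation. Nevertheless, for $\alpha\le1/e$, no shift converging in
probability to a constant beats the efficiency $0.8545\ldots$
(Theorem \ref{thm:convergent}).

Shifts that do not converge can beat it. If they stay within $K\sigma$ of $\mu$,
the least relative excess over the MLE radius is still at least $K^{-1-o(1)}$, but
it is $O(K^{-c})$ for some $c>0$ (Theorem \ref{thm:bounded}). Finally, with
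probability tending to one, the MLE equals $G_N(z)$ for some complex $z$, and real
shifts suffice for full asymptotic efficiency (Theorem \ref{thm:mle}). The shifts
in these last results are defined through the MLE. They mark the limit of the
method, while the disc meant for use is that of Corollary \ref{cor:disc}. We end
with examples in Section \ref{sec:examples}.

We use McCullagh's passage from the line to the circle \cite{McC}, and the lower
bound adapts the local asymptotic minimax argument of H\'ajek and Le Cam
\cite[Chapter 8]{vdV}. The limit process is a classical Gaussian Taylor series
\cite{Kahane}. Related Brownian approximations, for polynomials with independent
roots on the circle, appear in \cite{TW}.

\section{Auxiliary quantities for shifted logarithms}\label{sec:aux}
We write $C(\gamma)$ for the Cauchy distribution with parameter $\gamma$, and
$X_1,X_2,\ldots\sim C(\gamma)$ are always independent. The closed disc with centre
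$p$ and radius $r$ is $B(p,r)$, and $\|\cdot\|_S$ is the supremum norm on $S$. A
standard complex normal variable $\xi$ has independent $N(0,1/2)$ real and
imaginary parts, so that $P(|\xi|>R_\alpha)=\alpha$.

The function $G_N$ is continuous on $\LL$ and holomorphic in its interior. If a map
$x\mapsto ax+b$ with $a>0$, $b\in\R$ is applied to the data and to $z$, then
$G_N(z)$ is transformed by the same map. We call a statistic \emph{equivariant} if
it commutes with these maps. Because of this property of $G_N$,
\emph{we take $\gamma=i$ in all lemmas and proofs}.

For $z\in\LL$ and $n\ge1$ we put
\[
 w=w(z):=\frac{z+i}{z-i},\qquad a_n(z):=(i-z)\frac{1-w^n}{n}.
\]
Then $|w|\le1$, $|i-z|\ge1$ and $(i-z)(1-w)=2i$. Hence $a_1=2i$ and
\begin{equation}\label{eq:an}
 |a_n(z)|\le 2\min\{1,|i-z|/n\}.
\end{equation}

\begin{proposition}\label{prop:series}
Let $X\sim C(i)$ and $\zeta:=(X-i)/(X+i)$. For $z\in\LL$,
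\[
 (i-z)\{\log(X-z)-\log(i-z)\}=\sum_{n\ge1}a_n(z)\zeta^n\quad\text{in }L^2.
\]
This variable has mean zero and variance $4g(z)$, where
\[
 g(z):=\sum_{n\ge1}\frac{|1-w^n|^2}{n^2|1-w|^2}.
\]
\end{proposition}
\begin{proof}
For $|\zeta|<1$, the point $x=i(1+\zeta)/(1-\zeta)$ is in the upper half plane and
$x-z=(i-z)(1-w\zeta)/(1-\zeta)$. Thus
\begin{equation}\label{eq:log}
 \log(x-z)-\log(i-z)=\log(1-w\zeta)-\log(1-\zeta),
\end{equation}
with principal logarithms on the right, since both sides vanish at $\zeta=0$. The
Taylor coefficients $(1-w^n)/n$ are square summable, so we may pass to the circle.
There $\zeta$ is uniformly distributed.
\end{proof}

Thus $g(z)$ is the asymptotic variance found in \cite{AKOlimit} for the fixed
shift $z$, divided by the Cram\'er--Rao bound. Let $\Li_2(t)=\sum_{n\ge1}t^n/n^2$ and
\[
 \lambda(t):=\frac{\pi^2/6+2\Li_2(t)}{(1+t)^2},\qquad 0\le t\le1.
\]

\begin{proposition}\label{prop:min}
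\begin{enumerate}
\item $g(z)\ge\lambda(|w|)$, with equality exactly when $w=-|w|$. In particular,
$g(\theta)\ge g(0)=\pi^2/8$ for real $\theta$.
\item The equation
\[
 -\frac{1+t}{t}\log(1-t)=\frac{\pi^2}{6}+2\Li_2(t)
\]
has a unique root $t_*\in(0,1)$. The unique minimiser of $g$ on $\LL$ is $-i\e_*$,
where $\e_*:=(1-t_*)/(1+t_*)$. The minimum is $g_*:=\lambda(t_*)<1.1702$.
\end{enumerate}
\end{proposition}
Numerically, $t_*=0.83193\ldots$, $\e_*=0.09174\ldots$ and $g_*=1.17017\ldots$.
\begin{proof}
The case $w=0$ of (1) is clear. Let $w=te^{i\phi}$ with $0<t\le1$, and
$y=1-\cos\phi\in[0,2]$. Then $|1-w|^2=(1-t)^2+2ty$ is affine in $y$, while
\[
 A(y):=\sum_{n\ge1}\frac{|1-w^n|^2}{n^2}
 =\frac{\pi^2}{6}+\Li_2(t^2)+\int_0^t\log\bigl((1-s)^2+2sy\bigr)\frac{ds}{s}
\]
is strictly concave. The function $A(y)-\lambda(t)|1-w|^2$ vanishes at $y=2$,
because $\Li_2(t^2)=2\Li_2(t)+2\Li_2(-t)$. At $y=0$ it vanishes if $t=1$. If $t<1$
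it is positive there, because $\sum_{k<n}t^k>|\sum_{k<n}(-t)^k|$ for $n\ge2$.
Since $w\ne1$, strict concavity gives (1).

Next, $\frac12(1+t)^3\lambda'(t)$ is the difference of the two sides of the
equation in (2). It equals
\[
 1-\frac{\pi^2}{6}-\frac t2+\sum_{n\ge2}\Bigl(\frac1n+\frac1{n+1}-\frac2{n^2}\Bigr)t^n .
\]
The coefficients in the sum are positive. After division by $t$, this expression
therefore increases strictly from $-\infty$ to $+\infty$ on $(0,1)$. So $t_*$ is
the unique minimiser of $\lambda$, and $w(-i\e_*)=-t_*$. Finally,
\[
 \Li_2(5/6)=\pi^2/6-\log 6\,\log(6/5)-\Li_2(1/6)<1.14409,
\]
which gives $g_*\le\lambda(5/6)<1.1702$.
\end{proof}

Let $\xi_1,\xi_2,\ldots$ be independent standard complex normal variables. We set
\begin{gather*}
 U:=2i\xi_1,\qquad f(w):=\sum_{n\ge2}\frac{\xi_n}{n}w^n,\\
 \Delta(z):=\sum_{n\ge2}\xi_na_n(z)=(i-z)\{f(1)-f(w)\}.
\end{gather*}
Almost surely, the series for $f$ converges uniformly on $|w|\le1$ and is H\"older
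continuous of every order less than $1/2$; see \cite{Kahane}. The variable $U$ is
independent of $\Delta$ and has density $\varphi(u)=e^{-|u|^2/4}/(4\pi)$. For $r>0$,
\[
 \Phi_r(a):=P(|U+a|\le r)
\]
is strictly decreasing in $a\ge0$, and $\Phi_r(0)=1-e^{-r^2/4}$.

We also recall the standard facts about the MLE
$\hat\gamma_N=\hat\mu_N+i\hat\sigma_N$. For $N\ge3$ it is almost surely unique
\cite{Copas}, and it is equivariant and consistent \cite{AKObahadur}. Put
$\zeta_j=(X_j-i)/(X_j+i)$. Under $C(i)$,
\begin{equation}\label{eq:mle}
 U_N:=\sqrt N(\hat\gamma_N-i)=\frac{2i}{\sqrt N}\sum_{j=1}^N\zeta_j+o_P(1).
\end{equation}
For $h\in\C$, the likelihood ratio of $C(i+h/\sqrt N)^{\otimes N}$ to
$C(i)^{\otimes N}$ is $\varphi(U_N-h)/\varphi(U_N)+o_P(1)$
\cite[Theorems 5.39 and 7.2]{vdV}. Le Cam's third lemma \cite[Theorem 6.6]{vdV}
then reads as follows. If statistics $(T_N,U_N)$ converge in law to $(T,U)$ under
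$C(i)$, then under $C(i+h/\sqrt N)$ they converge to the law of $(T,U)$ reweighted
by $\varphi(U-h)/\varphi(U)$.

\section{Limit theorems and asymptotic confidence disc for shifted geometric mean}

The functions $\log(x-z)$ obey no uniform law of large numbers up to the real
axis. We get around this by moving $z$ down by $\eta:=N^{-6}$ and treating the
nearest observation separately. Put
\begin{gather*}
 \delta_N(z):=\min_{j\le N}|X_j-z|,\qquad e_N(z):=\min\{1,\delta_N(z)/\eta\}^{1/N},\\
 W_N(z):=\frac1{\sqrt N}\sum_{j=1}^N\{\log(X_j-z+i\eta)-\log(i-z+i\eta)\}.
\end{gather*}
Let $\mathcal E_N$ be the event that $|X_j-X_k|\ge N^{-4}$ for all $j<k\le N$. The
density of $C(i)$ is at most $1/\pi$, so $P(\mathcal E_N^c)\le N^{-2}$. Hence
$\mathcal E_N$ holds for all large $N$, almost surely.

\begin{lemma}\label{lem:nearest}
On $\mathcal E_N$, for all $z\in\LL$ and with an absolute implied constant,
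\[
 G_N(z)=z+(i-z)\,e_N(z)\exp\{W_N(z)/\sqrt N+O(1/N)\}.
\]
\end{lemma}
\begin{proof}
If $\delta:=\delta_N(z)=0$, both sides equal $z$. Otherwise let $X_k$ be a nearest
observation. For $j\ne k$ we have $|X_j-z|\ge N^{-4}/2$, so that
\[
 |\log(X_j-z+i\eta)-\log(X_j-z)|\le\eta/|X_j-z|\le2N^{-2}.
\]
Since $\max\{\delta,\eta\}\le|X_k-z+i\eta|\le2\max\{\delta,\eta\}$, we also have
\[
 \log(X_k-z)-\log(X_k-z+i\eta)=\log\min\{1,\delta/\eta\}+O(1).
\]
We average over $j$ and use $\log(i-z+i\eta)=\log(i-z)+O(\eta)$.
\end{proof}

\begin{lemma}\label{lem:fclt}
Let $S\subset\LL$ be compact, and set $\Delta_N(z):=(i-z)W_N(z)-U_N$. Then
$\sup_N\E[\|W_N\|_S^p]<\infty$ for every $p\ge1$, and $(U_N,\Delta_N)$ converges in
law to $(U,\Delta)$ for the topology of uniform convergence on $S$.
\end{lemma}
\begin{proof}
We may assume that $S$ is a rectangle containing $-i$ and that $p\ge54$. Let
$z,z'\in\LL$ and $d=|z-z'|$. For $q\ge2$ we claim that
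\begin{equation}\label{eq:incr}
 \int_\R|\log(x-z)-\log(x-z')|^q\,dx\le C_q\,d .
\end{equation}
By translation and scaling we may take $\re z=0$ and $d=1$. Where $|x-z|\ge2$, the
difference of the logarithms is at most $2/\max\{2,|x|\}$ in modulus. Elsewhere
$|x|<2$, and it is at most $C+|\log|x||+|\log|x-\re z'||$. This proves
\eqref{eq:incr}.

The summands of $W_N$ are centred, by Proposition \ref{prop:series}. Rosenthal's
inequality and \eqref{eq:incr} therefore give
\[
 \E[|W_N(z)-W_N(z')|^p]\le C(d^{p/2}+N^{1-p/2}d).
\]
If $N^{-13}\le d\le1$, then $N^{1-p/2}\le d^2$, and the bound is $O(d^3)$. If
$d<N^{-13}$, we use instead the deterministic estimate
\[
 |W_N(z)-W_N(z')|\le2\sqrt N\,d/\eta\le2\sqrt d .
\]
So the $p$-th moments of the increments are $O(d^3)$, uniformly in $N$. Rosenthal's
inequality also bounds $\E[|W_N(-i)|^p]$. The exponent $3$ exceeds the dimension of
$S$, so Kolmogorov's criterion \cite[Theorems 1.4.1 and 1.4.7]{Kunita} gives both
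the moment bound and tightness.

For fixed $z$, replacing $\eta$ by $0$ changes $W_N(z)$ by $O(\sqrt\eta)$ in $L^2$,
by \eqref{eq:incr}. The sequences $(\zeta^n)_{n\ge1}$ and $(\xi_n)_{n\ge1}$ have
the same covariances and the same, vanishing, pseudo-covariances. The central limit
theorem, Proposition \ref{prop:series} and \eqref{eq:mle} now identify the
finite-dimensional limits.
\end{proof}

\begin{theorem}\label{thm:slln}
Almost surely, for every compact $S\subset\LL$ and every $\kappa>0$,
\[
 \sup_{z\in S}\bigl|G_N(z)-z-(\gamma-z)\,\delta_N(z)^{1/N}\bigr|=O(N^{-1/2+\kappa}).
\]
\end{theorem}
\begin{proof}
It suffices to treat countably many $S$ and $\kappa<1/2$. By Lemma \ref{lem:fclt}
with $p>1/\kappa$ and the Borel--Cantelli lemma, $\|W_N\|_S=O(N^\kappa)$ almost
surely. Moreover $\delta_N^{1/N}=e_N\max\{\delta_N,\eta\}^{1/N}$. The last factor is
$1+O(N^{-1}\log N)$ on $S$, because $\delta_N\le\delta_1$. Now apply
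Lemma \ref{lem:nearest}.
\end{proof}

\begin{corollary}\label{cor:conj}
Almost surely, a bounded sequence $(z_N)$ in $\LL$, however it depends on the data,
satisfies $G_N(z_N)\to\gamma$ if and only if $\log\delta_N(z_N)=o(N)$. In particular:
\begin{enumerate}
\item $G_N(Y_N)\to\gamma$ almost surely, as conjectured in \cite{AKO}.
\item Let $I$ be a compact interval of positive length and $(\e_N)$ a bounded
sequence of positive numbers. Then
$\sup_{\theta\in I}|G_N(\theta-i\e_N)-\gamma|\to0$ almost surely if and only if
$\log\e_N=o(N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The criterion follows from Theorem \ref{thm:slln} and $|i-z_N|\ge1$. For (1),
$Y_N\to0$ almost surely, and $\delta_N(Y_N)\ge N^{-4}/2$ on $\mathcal E_N$. For (2),
apply the theorem and note that $\min_{\theta\in I}\delta_N(\theta-i\e_N)=\e_N$
once $I$ contains an observation.
\end{proof}

This explains the contrast observed in \cite{AKO} between $Y_N$ and its
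neighbouring order statistics. Consistency is lost only at an exponentially small
distance from the data, and the gaps in the data are only polynomially small.

For the fluctuations we put $s_N(z):=\sqrt N(1-e_N(z))\ge0$. Expanding the
exponential in Lemma \ref{lem:nearest} gives
\begin{equation}\label{eq:key}
 \sqrt N\,(G_N(z)-\hat\gamma_N)=\Delta_N(z)-(i-z)s_N(z)+(1+s_N(z))\,o_P(1),
\end{equation}
uniformly on compact subsets of $\LL$. Note that $s_N(z)=0$ when $\im z\le-\eta$.

\begin{corollary}\label{cor:disc}
Let $\e\ge0$, $0<\alpha<1$ and $\tau_N:=\prod_{j=1}^N|X_j-Y_N|^{1/N}$. The
probability that
\begin{equation}\label{eq:disc}
 \gamma\in B\Bigl(G_N(Y_N-i\e\tau_N),\ \frac{2\sqrt{g(-i\e)}\,R_\alpha\tau_N}{\sqrt N}\Bigr)
\end{equation}
does not depend on $\gamma$, and tends to $1-\alpha$.
\end{corollary}
\begin{proof}
The disc is equivariant, which gives the first claim. By Corollary \ref{cor:conj},
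$\tau_N=|G_N(Y_N)-Y_N|\to1$, so $z_N:=Y_N-i\e\tau_N\to-i\e$. On $\mathcal E_N$ we
have $s_N(z_N)=0$. By \eqref{eq:key} and Lemma \ref{lem:fclt},
$\sqrt N(G_N(z_N)-i)$ converges in law to $U+\Delta(-i\e)$, which has the law of
$2\sqrt{g(-i\e)}\,\xi_1$.
\end{proof}

\begin{remark}
For $\e=0$ the radius is $\sqrt{\pi^2/2}\,R_\alpha\tau_N/\sqrt N$. The discs drawn
in \cite[\S4.4]{AKO} use the empirical variance of the $\log(X_j-Y_N)$ in place of
$\pi^2/2$. Their coverage also tends to $1-\alpha$, for each $\gamma$. Indeed, the
empirical law of the $X_j-Y_N$ converges weakly to $C(i)$. On $\mathcal E_N$, its
mass in $(-s,s)$ is zero for $s\le N^{-4}/2$, and is at most $s+O_P(N^{-1/2})$
uniformly in $s$. Using the law of large numbers for the large observations, we get
$N^{-1}\sum_j|\log(X_j-Y_N)|^3=O_P(1)$. Hence the empirical variance tends in
probability to $4g(0)=\pi^2/2$.
\end{remark}

\section{Lower bound for the radius of the confidence disc}

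Let $z_N\in\LL$ and $r_N\ge0$ be arbitrary statistics. We say that the discs
$B_N=B(G_N(z_N),r_N)$ have \emph{level $1-\alpha$ and size $r$ at $\gamma$} if
$\sqrt N\,r_N\to r\sigma$ in probability under $C(\gamma)$, and
\[
 \liminf_{N\to\infty}P_{\gamma+h/\sqrt N}\bigl(\gamma+h/\sqrt N\in B_N\bigr)\ge1-\alpha
 \quad\text{for every }h\in\C .
\]
This is what we mean by a locally uniform level. It is the usual condition that
excludes superefficiency. The MLE disc has size $2R_\alpha$, and the disc
\eqref{eq:disc} has size $2\sqrt{g(-i\e)}R_\alpha$.

For a nonempty compact $S\subset\LL$ and a continuous function $F$ on $S$, put
\[
 \rho_S(F):=\min\{|F(z)-(i-z)s|:\ z\in S,\ s\ge0,\ s\im z=0\}.
\]
The variable $s$ accounts for shifts very close to an observation, and so it is
available only at real $z$. The minimum is attained with $s\le2\|F\|_S$, and
$\rho_S$ is $1$-Lipschitz for $\|\cdot\|_S$.

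\begin{lemma}\label{lem:dist}
If $\dist(z_N,S)\to0$ in probability, then
\begin{equation}\label{eq:dist}
 \sqrt N\,|G_N(z_N)-\hat\gamma_N|\ge\rho_S(\Delta_N)+o_P(1).
\end{equation}
Equality holds for some equivariant sequence of this kind, which can be taken real
if $S\subset\R$.
\end{lemma}
\begin{proof}
Let $s=s_N(z_N)$. If $s>0$, then $|\im z_N|<\eta$. By compactness, a point close
enough to both $S$ and $\R$ is close to $S\cap\R$. So, with probability tending to
one, we can choose $z'\in S$ with $s\im z'=0$ and $z'-z_N=o_P(1)$. By
\eqref{eq:key} and the tightness of $\Delta_N$ on a neighbourhood of $S$ in $\LL$,
the left side of \eqref{eq:dist} is $A+(1+s)o_P(1)$, where
\[
 A:=|\Delta_N(z')-(i-z')s|\ge\rho_S(\Delta_N).
\]
Since $s\le A+\|\Delta_N\|_S$, this is at least $A(1-o_P(1))-o_P(1)$. This proves
\eqref{eq:dist}.

For equality, write $S^a=\{z\in\LL:\dist(z,S)\le a\}$. Let $z_N$ be the
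lexicographically first minimiser of $|G_N-\hat\gamma_N|$ on
$\hat\mu_N+\hat\sigma_NS^{N^{-1/4}}$, using only the real points of this set if
$S\subset\R$. Then $z_N$ is equivariant and $\dist(z_N,S)\to0$ in probability.

The following hold with probability tending to one. The event $\mathcal E_N$
occurs. The set $\hat\mu_N+\hat\sigma_NS^{N^{-1/4}}$ contains $S^{N^{-1/3}}$. Every
point of $S\cap\R$ is within $N^{-1/2}$ of an observation. For the last statement,
cover $S\cap\R$ by $O(\sqrt N)$ intervals of length $N^{-1/2}$, each of which is
empty with probability at most $e^{-c\sqrt N}$.

Now let $(z',s)$ attain $\rho_S(\Delta_N)$, so that $s=O_P(1)$. If $z'$ is not real,
then $s=0$, and we put $z=z'-i\eta$. If $z'$ is real, take $X_j$ within $N^{-1/2}$
of it. On $[X_j,X_j+\eta]$ the function $s_N$ takes every value in $[0,\sqrt N]$,
and we choose $z$ there with $s_N(z)=s$. In both cases $z$ competes in the
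minimisation, $s_N(z)=s$ and $z-z'\to0$. Then \eqref{eq:key} gives the reverse
inequality.
\end{proof}

For $0<\alpha<1$, let $q_S(\alpha)$ be the unique $r>0$ such that
\[
 \E[\Phi_r(\rho_S(\Delta))]=1-\alpha .
\]
In other words, it is the $(1-\alpha)$-quantile of $|U+\rho_S(\Delta)|$.

\begin{theorem}\label{thm:main}
Let $S\subset\LL$ be nonempty and compact, and let $0<\alpha<1$. Suppose that
$\dist(z_N,\mu+\sigma S)\to0$ in probability under $C(\gamma)$, and that discs
centred at $G_N(z_N)$ have level $1-\alpha$ and size $r$ at $\gamma$. Then
\[
 r\ge q_S(\alpha).
\]
One equivariant sequence of such shifts attains the size $q_S(\alpha)$ for all
$\gamma$ and all $\alpha$.
\end{theorem}
\begin{proof}
Let $T_N=\sqrt N(G_N(z_N)-i)$. Along a subsequence, $(T_N,U_N,\rho_S(\Delta_N))$
converges in law to some $(T,U,\rho)$, with $T$ in the Riemann sphere. By
Lemma \ref{lem:fclt}, $\rho$ has the law of $\rho_S(\Delta)$ and is independent of
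$U$. By Lemma \ref{lem:dist}, $|T-U|\ge\rho$. The third lemma and the portmanteau
theorem give, for every $h\in\C$,
\[
 1-\alpha\le\E\Bigl[1_{\{|T-h|\le r\}}\frac{\varphi(U-h)}{\varphi(U)}\Bigr].
\]
We integrate this over $|h|\le M$. We have
\[
 \int_{|h|\le M}1_{\{|T-h|\le r\}}\varphi(U-h)\,dh\le\min\{\Phi_r(\rho),\Phi_M(|U|)\}.
\]
Use the first bound when $|U|\le M$ and the second otherwise. By independence,
\[
 \pi M^2(1-\alpha)\le\pi M^2\,\E[\Phi_r(\rho)]+\int_{|u|>M}\Phi_M(|u|)\,du .
\]
The last integral is the expected area of $B(-U,M)\setminus B(0,M)$, which is at
most $2M\,\E[|U|]$. Letting $M\to\infty$ gives $r\ge q_S(\alpha)$.

For attainment, take the equivariant sequence of Lemma \ref{lem:dist} and set
$D_N=\sqrt N(G_N(z_N)-\hat\gamma_N)/\hat\sigma_N$. Let $(U,D)$ be any subsequential
limit of the tight sequence $(U_N,D_N)$. Then $|D|$ has the law of
$\rho_S(\Delta)$. The law of $D_N$ does not depend on the parameter. Hence, for
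bounded continuous $\psi$, the third lemma gives
\[
 \int_\C\E[\psi(D)\mid U=u]\,\varphi(u-h)\,du=\E[\psi(D)],\qquad h\in\C .
\]
The normal location family is complete, so $D$ is independent of $U$. As $U$ is
rotation invariant, $P(|U+D|\le r)=\E[\Phi_r(\rho_S(\Delta))]$. Therefore the
coverage of $B(G_N(z_N),q_S(\alpha)\hat\sigma_N/\sqrt N)$ tends to $1-\alpha$. By
equivariance it is the same for all parameters.
\end{proof}

We now evaluate the bound when $S$ is a single point.

\begin{theorem}\label{thm:convergent}
Let $0<\alpha\le1/e$. Suppose that $z_N$ converges in probability to a constant
under $C(\gamma)$, and that discs centred at $G_N(z_N)$ have level $1-\alpha$ and
size $r$ at $\gamma$. Then
\[
 r^2\ge g_*\,(2R_\alpha)^2 .
\]
Equality is possible only if the limit is $\mu-i\e_*\sigma$. It holds for the disc
\eqref{eq:disc} with $\e=\e_*$.
\end{theorem}
\begin{proof}
Let $z_0$ be the limit, $S=\{z_0\}$, $\rho=\rho_S(\Delta)$ and $g=g(z_0)$. The
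variable $\Delta(z_0)$ is rotation invariant and normal, with variance $4(g-1)$. If
$\im z_0<0$, then $\rho=|\Delta(z_0)|$ and $q_S(\alpha)=2\sqrt g\,R_\alpha$.
Proposition \ref{prop:min} settles this case.

If $z_0$ is real, then $\rho$ is the distance from $\Delta(z_0)$ to a ray issuing
from $0$. Its law is the equal mixture of the laws of $|\Delta(z_0)|$ and
$|\re\Delta(z_0)|$. Let $x>0$. For the first component, the probability that
$|U+\rho|^2>4x$ is $e^{-x/g}$. For the second, $|U+\rho|$ is distributed as the
length of a centred normal vector with independent coordinates of variances $2g$
and $2$. By polar coordinates and Jensen's inequality, the probability is then
\[
 \frac1{2\pi}\int_0^{2\pi}\exp\Bigl(-\frac{x}{g\cos^2\phi+\sin^2\phi}\Bigr)d\phi
 \ge e^{-x/\sqrt g}.
\]
Take $x=g_*L$, where $L=-\log\alpha\ge1$. Since $g\ge\pi^2/8$ and $g_*<1.1702$,
\begin{align*}
 P\bigl(|U+\rho|>2\sqrt{g_*}R_\alpha\bigr)
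 &\ge\tfrac12\bigl(e^{-0.9486L}+e^{-1.0536L}\bigr)\\
 &=\alpha\,e^{-0.0011L}\cosh(0.0525L).
\end{align*}
The factor multiplying $\alpha$ is convex in $L$. It equals $1$ at $L=0$ and exceeds
$0.9989\times1.0013>1$ at $L=1$. So it exceeds $1$ for all $L\ge1$, and
$q_S(\alpha)>2\sqrt{g_*}R_\alpha$. The last assertion is Corollary \ref{cor:disc}.
\end{proof}

\section{Large shifts and the maximum likelihood estimator}

Let $S_K:=\{z\in\LL:|z|\le K\}$. To apply Theorem \ref{thm:main} to $S_K$, we need
to know how likely $\Delta$ is to vanish there.

We use two standard inequalities for $\xi=(\xi_n)_{n\ge2}$. First, the
Cameron--Martin formula and H\"older's inequality give, for $v\in\ell^2$, $p>1$ and
measurable $A$,
\begin{equation}\label{eq:CM}
 P(\xi+v\in A)\le P(\xi\in A)^{1/p}\exp\{\|v\|^2/(p-1)\}.
\end{equation}
Second, if $\Sigma(\xi)$ is integrable and
$|\Sigma(\xi+v)-\Sigma(\xi)|\le L\|v\|$ for all $v\in\ell^2$, then
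\begin{equation}\label{eq:conc}
 P(\Sigma\le\E[\Sigma]-x)\le e^{-x^2/L^2},\qquad x>0.
\end{equation}
This is Gaussian concentration \cite[Theorem 5.6]{BLM}, extended to infinitely many
coordinates by conditioning on the first $n$ and letting $n\to\infty$.

\begin{lemma}\label{lem:zeros}
There are $c,C>0$ with the following property. For $K\ge1$, with probability at
least $1-CK^{-c}$, one of finitely many fixed discs $B(z_0,t)\subset S_K\setminus\R$
satisfies
\begin{equation}\label{eq:minmod}
 |\Delta(z_0)|<\min_{|z-z_0|=t}|\Delta(z)|.
\end{equation}
On this event $\Delta$ has a zero in $S_K\setminus\R$.
\end{lemma}
\begin{proof}
The last sentence is the minimum modulus principle. We will show that
\eqref{eq:minmod} has a fixed positive chance at each dyadic scale, and then use
concentration. For $k\ge1$, $u\in B(-i,1/2)$ and $v\in\ell^2$, put
\[
 F_k(u):=2^{-k/2}\Delta(2^ku),\qquad F_k^v(u):=2^{-k/2}\sum_{n\ge2}v_na_n(2^ku).
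\]

For $j=1,2$, consider the unit vector $v$ equal to $2^{-k/2}$ on
$j2^k\le n<(j+1)2^k$ and to zero elsewhere. We have $w(2^ku)^n\to e^{2is/u}$ when
$n/2^k\to s$. So $F_k^v$ converges uniformly, as $k\to\infty$, to
\[
 H_j(u)=-u\int_j^{j+1}(1-e^{2is/u})\frac{ds}{s}.
\]
These two functions are linearly independent, since the derivatives of $H_2/u$ and
$H_1/u$ have ratio $e^{2i/u}$. Some nonzero combination $H$ of them vanishes at
$-i$. Fix a disc $D=B(-i,t_0)$, with $t_0\le1/4$, on whose boundary $H$ has no zero.
Define
\[
 \chi(F):=\max\Bigl\{0,\ \min_{\partial D}|F|-|F(-i)|\Bigr\},
\]
which is $2$-Lipschitz for $\|\cdot\|_D$. Taking a large multiple of $H$, we obtain
$k_0$ and vectors $v^{(k)}$ of bounded norm with $\chi(F_k^{v^{(k)}})\ge41$ for
$k>k_0$.

By \eqref{eq:an}, $|a_n(2^ku)|\le5\min\{1,2^k/n\}$ on $B(-i,1/2)$. Thus
$\E[|F_k(u)|^2]\le50$ there, and the sub-mean value inequality gives
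$\E[\|F_k\|_D^2]\le200$. So $\|F_k\|_D\le20$ with probability at least $1/2$, and in
that case $\chi(F_k+F_k^{v^{(k)}})\ge1$. By \eqref{eq:CM}, there is $p_0>0$ with
$P(\chi(F_k)\ge1)\ge p_0$ for all $k>k_0$. Therefore
\[
 \Sigma:=\sum_{k=k_0+1}^{k_0+m}\chi(F_k)\quad\text{satisfies}\quad\E[\Sigma]\ge p_0m .
\]

For any $v\in\ell^2$, let $b_l$ be the norm of its block $2^l\le n<2^{l+1}$. The
Cauchy--Schwarz inequality gives $\|F_k^v\|_D\le5\sum_l2^{-|k-l|/2}b_l$. Young's
convolution inequality then gives $\sum_k\|F_k^v\|_D^2\le30^2\|v\|^2$. So
\eqref{eq:conc} applies with $L=60\sqrt m$, and
\[
 P(\Sigma=0)\le\exp(-p_0^2m/3600).
\]
For large $K$, take the largest $m$ with $2^{k_0+m+1}\le K$, and the discs $2^kD$.
Bounded $K$ are covered by increasing $C$.
\end{proof}

\begin{lemma}\label{lem:hole}
For every $\kappa>0$ there is $c_\kappa>0$ such that
$P(\rho_{S_K}(\Delta)\ge1)\ge c_\kappa K^{-1-\kappa}$ for all $K\ge1$.
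\end{lemma}
\begin{proof}
Let $b=\re f$ and $d=2/(K+1)$. For $z\in S_K$ and $s\ge0$ we have $|1-w|\ge d$ and
\[
 |\Delta(z)-(i-z)s|\ge\frac{2}{|1-w|}\{b(w)-b(1)\}.
\]
So $\rho_{S_K}(\Delta)\ge1$ on the event
\[
 A:=\{b(w)-b(1)\ge|1-w|/2\ \text{ whenever }|w|\le1,\ |1-w|\ge d\}.
\]

We compare $A$ with $A_0:=\{b(1)\le\min_{|w|\le1}b(w)+\sqrt d\}$. The law of $b$ is
rotation invariant. Hence $P(A_0)$ is the expected proportion of the unit circle on
which $b\le\min b+\sqrt d$. The minimum is attained on the circle. For $\beta<1/2$,
the $\beta$-H\"older constant of $b$ is below a fixed number with probability at
least $1/2$. It follows that $P(A_0)\ge c(\beta)\,d^{1/(2\beta)}$.

Next we construct a translation taking $A_0$ into $A$. With $u=1-w$, put
\[
 J_0(w):=\frac{2\sqrt d\,u}{d+u}+2u^{2/3}.
\]
Since $\re u\ge0$, we have $\re J_0\ge\sqrt d+|u|/2$ when $|u|\ge d$. Also
$J_0(1)=0$ and
\[
 |J_0'(w)|\le\frac{2d^{3/2}}{d^2+|u|^2}+\frac43|u|^{-1/3}.
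\]
So $J_0'$ is bounded in the Hardy space $H^2$, uniformly in $d\le1$. The series $f$
has no linear term, so we must remove that of $J_0$. With $m:=-J_0'(0)\in(0,2)$, let
\[
 J(w):=J_0(w)+m\{2(1-w^2)+2(1-w^3)-(1-w)\}.
\]
On the circle, $\re(1-w^n)=|1-w^n|^2/2$ and $|1-w|\le|1-w^2|+|1-w^3|$. Hence the
expression in braces has nonnegative real part there, and so also in the disc.

Thus $\re J\ge\re J_0$, $J(1)=0$ and $J'(0)=0$. We can write
$J(w)=J(0)+\sum_{n\ge2}v_nw^n/n$, where $\|v\|=\|J'\|_{H^2}$ is bounded uniformly
in $d$. If $\xi\in A_0$, then $\xi+v\in A$. By \eqref{eq:CM},
$P(A)\ge c(p,\beta)\,d^{p/(2\beta)}$. It remains to take $p$ close to $1$ and
$\beta$ close to $1/2$.
\end{proof}

\begin{theorem}\label{thm:bounded}
There is an absolute constant $c>0$ with the following property. For $0<\alpha<1$
and $\kappa>0$, there are $c_1,c_2>0$ such that
\[
 c_1K^{-1-\kappa}\le q_{S_K}(\alpha)-2R_\alpha\le c_2K^{-c},\qquad K\ge1 .
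\]
In particular, no sequence of shifts approaching a fixed compact set gives discs of
level $1-\alpha$ and size $2R_\alpha$.
\end{theorem}
\begin{proof}
Let $r=q_{S_K}(\alpha)$. It lies in the fixed interval
$[2R_\alpha,q_{S_1}(\alpha)]$. By its definition,
\[
 \alpha-e^{-r^2/4}=\E[\Phi_r(0)-\Phi_r(\rho_{S_K}(\Delta))].
\]
On this interval the left side is comparable to $r-2R_\alpha$, and
$\Phi_r(0)-\Phi_r(1)$ is bounded away from zero. The right side is at most
$P(\rho_{S_K}(\Delta)>0)$ and at least
$\{\Phi_r(0)-\Phi_r(1)\}P(\rho_{S_K}(\Delta)\ge1)$. Apply Lemmas \ref{lem:zeros}
and \ref{lem:hole}.
\end{proof}

The loss disappears as soon as the range of the shift grows, however slowly.

\begin{theorem}\label{thm:mle}
Let $K_N\to\infty$.
\begin{enumerate}
\item With probability tending to one, there is $z$ with $\im z<0$ and
$|z-\mu|\le K_N\sigma$ such that
\[
 \hat\gamma_N=z+\prod_{j=1}^N(X_j-z)^{1/N}.
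\]
\item Let $\theta_N$ be the smallest minimiser of $|G_N(\theta)-\hat\gamma_N|$ among
real $\theta$ with $|\theta-\hat\mu_N|\le K_N\hat\sigma_N$. Then
$\sqrt N(G_N(\theta_N)-\hat\gamma_N)\to0$ in probability. Consequently
$B(G_N(\theta_N),2R_\alpha\hat\sigma_N/\sqrt N)$ has level $1-\alpha$ and size
$2R_\alpha$ at every $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $K$. On the discs of Lemma \ref{lem:zeros}, $s_N$ vanishes for large $N$. By
\eqref{eq:key}, the holomorphic functions $\sqrt N(G_N-\hat\gamma_N)$ converge in
law to $\Delta$, uniformly on those discs. Condition \eqref{eq:minmod} is open for
the supremum norm and forces a zero. So the lower limit of the probability in (1)
is at least $1-CK^{-c}$. Letting $K\to\infty$ proves (1).

By Lemma \ref{lem:zeros}, the nonconstant function $f(1)-f(w)$ almost surely has a
zero in the open unit disc. Let $s$ be the largest real value it takes on the
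closed disc. By the open mapping theorem, $s>0$, and $s$ is taken on the circle,
necessarily at some $w\ne1$. This $w$ equals $w(\theta)$ for a real $\theta$, and
$\Delta(\theta)=(i-\theta)s$. Hence $P(\rho_{[-K,K]}(\Delta)=0)\to1$ as $K\to\infty$.

For each fixed $K$, the real shift of Lemma \ref{lem:dist} for $S=[-K,K]$ competes
in the definition of $\theta_N$ when $N$ is large. Thus
\[
 \sqrt N\,|G_N(\theta_N)-\hat\gamma_N|\le\rho_{[-K,K]}(\Delta_N)+o_P(1).
\]
Let $N\to\infty$ and then $K\to\infty$. The claim about the disc follows from
\eqref{eq:mle} and equivariance.
\end{proof}

\section{Numerical examples}\label{sec:examples}
The numbers in this section are values of the formulas above, not simulations.

\subsection{\mathversion{bold}$\sigma=1$, $N=1000$, $\alpha=0.05$}
Table \ref{tab:radius} lists the asymptotic radius $2\sqrt{g(-i\e)}R_\alpha/\sqrt N$
of the disc \eqref{eq:disc}. The choice $\e=1/11$ agrees with the optimum to all
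the digits shown. In practice one can therefore subtract $Y_N-i\tau_N/11$.

\begin{table}[htbp]
\[
\begin{array}{c|ccccc|c}
 \e & 0 & 1/19 & 1/11 & 1/3 & 1 & \text{MLE}\\ \hline
 g(-i\e) & 1.2337 & 1.1757 & 1.1702 & 1.2486 & 1.6449 & 1\\
 \text{efficiency} & 0.811 & 0.851 & 0.855 & 0.801 & 0.608 & 1\\
 \text{radius} & 0.1216 & 0.1187 & 0.1184 & 0.1223 & 0.1404 & 0.1095
\end{array}
\]
\caption{Effect of the imaginary part of the shift}\label{tab:radius}
\end{table}

\subsection{\mathversion{bold}$N=3$ and $N=4$}
For these sample sizes the MLE has a closed form \cite{Ferguson}. When the
observations are distinct, it is also exactly a geometric mean with a real shift:
\[
 \hat\gamma_3=G_3(\hat\mu_3\pm\hat\sigma_3/\sqrt3),\qquad \hat\gamma_4=G_4(\hat\mu_4).
\]
To see this, normalise the sample so that $\hat\gamma_N=i$. The likelihood equation
is then $\sum_j\zeta_j=0$, so the $\zeta_j$ form an equilateral triangle or a
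rectangle. They are permuted by multiplication by $w(\pm1/\sqrt3)=e^{\pm2\pi i/3}$
in the first case, and by $w(0)=-1$ in the second. The right side of \eqref{eq:log}
therefore sums to zero over the sample. For instance, the sample $-1,0,1$ has MLE
$i/\sqrt3$, and
\[
 G_3(-\tfrac13)=-\tfrac13+\bigl(\tfrac23\cdot\tfrac13\cdot\tfrac43\bigr)^{1/3}e^{i\pi/3}
 =\frac{i}{\sqrt3}.
\]

\subsection{Remark about the level and the exponent}
Theorem \ref{thm:convergent} needs some restriction on $\alpha$. For $S=\{0\}$, its
proof shows that, as $x\to0$,
\[
 P(|U+\rho_S(\Delta)|^2\le4x)\sim\frac12\Bigl(\frac8{\pi^2}+\frac{\sqrt8}{\pi}\Bigr)x .
\]
The coefficient is $0.8554\ldots$, against $1/g_*=0.8545\ldots$ for $S=\{-i\e_*\}$.
So at confidence levels near zero, a suitable real shift tending to $\mu$ is
slightly better than any shift tending to $\mu-i\e_*\sigma$. We have not optimised
the threshold $1/e$.

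The two exponents in Theorem \ref{thm:bounded} do not match. The exact rate at which
$q_{S_K}(\alpha)$ decreases to $2R_\alpha$ remains open.

\end{document}
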